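# On strongly optimal rules for data-driven mixed-integer programming with incomplete data: a comonotone approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear mixed-integer programs whose random costs are known only through empirical marginal distributions built from different numbers of observations. Ketkov and Shilov proposed component-wise relative entropy balls for this setting. They proved that the resulting prediction is the least conservative one when all marginals agree up to affine maps, and asked whether this holds for all data. We show that it does not, and we construct prediction and prescription rules that are optimal at every data set. If rules may use the sample sizes, the optimal prediction solves a convex program with one variable per support point. Its guarantee survives adaptive data collection, and a finite sample lower bound matches it up to logarithmic terms. If rules may not use the sample sizes, the optimal prediction requires only sorting and a univariate maximization. This second rule is also optimal for continuous supports, and its guarantee for a fixed decision does not depend on the dimension. Finally, we determine when the component-wise rule is optimal and the exact factor by which its safety margin can be too large.

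## 1. Introduction

A decision-maker would like to solve

$$\min_{\mathbf x\in X} f(\mathbf x,\mathbb Q^*),\qquad f(\mathbf x,\mathbb Q):=\mathbb E_{\mathbb Q}\{\mathbf c^\top\mathbf x\},$$

but does not know the distribution $\mathbb Q^*$ of the cost vector $\mathbf c\in\mathbb R^n$. Component $c_a$ has been observed $T_a$ times, and only its empirical distribution is recorded. A *prediction rule* turns these records into an upper estimate of $f(\mathbf x,\mathbb Q^*)$, and a *prescription rule* minimizes that estimate. We seek the smallest estimate whose failure probability decays like $e^{-rT_{\min}}$, where $T_{\min}=\min_aT_a$.

### 1.1 Related literature

For complete data, Van Parys, Mohajerin Esfahani and Kuhn [2] proved that the best rule is the worst-case expectation over a relative entropy ball. Later work treats other decay speeds [4], corrupted data [5] and more general sampling models [3, 6]. In particular, Sutter, Van Parys and Kuhn [3] show that a statistic with a regular large deviation rate function yields an optimal ambiguity set. For one given pattern of missing observations, that principle points to a set of joint distributions, of dimension exponential in $n$. It does not identify the worst pattern or the worst dependence.

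The closest work is that of Ketkov and Shilov [1], who place a relative entropy ball around each empirical marginal. Their main result (Theorem 2, with variants in Theorems 3–5) assumes affinely related supports. It gives optimality at those data sets where all components have the same empirical probability vector. They leave open both optimality at other data sets and the case of continuous supports. Other robust models for marginal or incomplete data appear in [7, 8]. To our knowledge, these are not shown to be least conservative.

Confidence regions for adaptively observed components are used in combinatorial semi-bandits. They exploit independence [9] or covariance information [10, 11]. For a single fully observed sample, Ming et al. [12] proved that the relative entropy bound fails with probability at most $e^{-rT}$, with no prefactor.

Several of our tools are borrowed. The extremal role of comonotone distributions and nested sets is classical [13, 14, 15]. Our lower bounds use the change of measure from [2], which [1] also uses. Comparing rules through their safety margins follows [4]. The expansion in elementary symmetric polynomials in Section 3.3 is taken from [12].

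### 1.2 Our approach and contribution

We address three questions.

- **Q1.** Is there a rule that is least conservative at *every* data set?
- **Q2.** Which finite sample guarantees does it have, and how is it computed?
- **Q3.** How much is lost by using the component-wise rule of [1]?

The key observation is that one model is least favorable in two respects at once: its costs are comonotone, and its observation times are nested. This model gives a divergence between vectors of marginals, and hence a *nested rule*.

Theorems 2 and 3 answer **Q1** for rules that may depend on the sample sizes. They need no relation between the supports or between the marginals. Theorem 5 answers **Q1** for rules that do not use the sample sizes, on arbitrary compact supports.

For **Q2**, the nested rule is a convex program, and its guarantee holds under adaptive sampling (Theorem 1). With equal sample sizes it reduces to an explicit *sorted rule*. For any sample sizes and any fixed observation pattern, the sorted rule fails at a given decision with probability at most $(T_{\min}+1)e^{-rT_{\min}}$ (Theorem 4).

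For **Q3**, Proposition 5 shows that the restrictions in [1] are essentially necessary for the component-wise rule. Theorem 6 gives the exact worst-case ratio between its margin and that of the sorted rule. This ratio is asymptotic to $\sqrt{\tfrac12\ln(1/r)}$ as $r\to0$.

Section 2 formulates the problems and Section 3 solves them. Section 4 contains the comparison with [1], and Section 5 concludes. Three technical proofs are in Appendix A.

**Notation.** Bold $\mathbf Q=(\mathbb Q_1,\dots,\mathbb Q_n)$ denotes a vector of marginals, for instance those of a joint distribution $\mathbb Q$. Since $f$ depends only on marginals, we also write $f(\mathbf x,\mathbf Q)$. The left-continuous quantile function of $\mathbb Q_a$ is $\mathbb Q_a^{-1}$. The *comonotone coupling* of $\mathbf Q$ is the law of $(\mathbb Q_a^{-1}(U))_a$, with $U$ uniform on $(0,1]$. Relative entropy is denoted by $D(\cdot\|\cdot)$; see [16] for its standard properties. Integrals without limits are over $(0,1]$, and $\mathrm{GM}(g)=\exp\int\ln g$.

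## 2. Problem formulation

### 2.1 Modeling assumptions and terminology

Let $\mathcal A=\{1,\dots,n\}$. We make three assumptions.

- **A1.** Component $c_a$ takes values in $\mathcal S_a=\{z_{a,1}<\dots<z_{a,d_a}\}$, with $d_a\ge2$. We write $\bar z_a=\max\mathcal S_a$, and $\mathcal Q$ for the set of all distributions on $\prod_a\mathcal S_a$. Section 3.3 allows arbitrary compact sets $\mathcal S_a\subset\mathbb R$.
- **A2.** The set $X\subset\mathbb R^n_+$ is nonempty and compact.
- **A3.** The vectors $\mathbf c^1,\mathbf c^2,\dots$ are independent with law $\mathbb Q^*\in\mathcal Q$. In epoch $t$, the entries $c^t_a$ with $a\in A_t\subseteq\mathcal A$ are revealed.

We call $(A_t)$ the *design*. A *fixed* design is a finite deterministic sequence. In an *adaptive* design, $A_t$ may depend on earlier epochs and on independent randomization. For sample sizes $\mathbf T\in\mathbb Z_{>0}^n$, the *nested design* is

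$$A_t^\circ=\{a:T_a\ge t\},\qquad t=1,\dots,T_{\max}:=\max_aT_a.$$

Complete data correspond to the nested design with equal sizes.

Assumption A3 makes the joint law of the data explicit. It includes the complete samples used in the optimality proof of [1], as well as independent samples for different components. If entire data sequences could instead be coupled arbitrarily, their deviations could be made to occur together, and a union bound over components would lose nothing exponentially.

**Definition 1 (Data and rules).** The vector of empirical marginals is $\widehat{\mathbf Q}$. Its possible values form a set $\mathcal E_{\mathbf T}$, and $\mathcal E=\bigcup_{\mathbf T}\mathcal E_{\mathbf T}$. A prediction rule is a measurable function $\hat f(\mathbf x,\mathbf P)$ of a decision and a vector of marginals. It is *size-aware* if it may also depend on $\mathbf T$, and *size-free* otherwise. Its *margin* is $\hat f(\mathbf x,\mathbf P)-f(\mathbf x,\mathbf P)$. A prescription rule is a measurable choice of a minimizer $\hat x(\mathbf P)$ of $\hat f(\cdot,\mathbf P)$ over $X$. The minimum value is $\hat v(\mathbf P)$.

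**Definition 2 (Out-of-sample disappointment [1, 2]).** The prediction disappointment at $\mathbf x$ is $\Pr\{f(\mathbf x,\mathbb Q^*)>\hat f(\mathbf x,\widehat{\mathbf Q})\}$. The prescription disappointment is $\Pr\{f(\hat x(\widehat{\mathbf Q}),\mathbb Q^*)>\hat v(\widehat{\mathbf Q})\}$.

Fix $r>0$. Along a sequence of designs with $T_{\min}\to\infty$, the *asymptotic guarantee* is

$$\limsup\frac1{T_{\min}}\ln\Pr\{f(\mathbf x,\mathbb Q^*)>\hat f(\mathbf x,\widehat{\mathbf Q})\}\le-r\qquad\forall\mathbf x\in X,\ \forall\mathbb Q^*\in\mathcal Q.\tag{AG}$$

For prescription rules we use the prescription disappointment instead.

### 2.2 Prediction and prescription problems

The optimization problems in [1] are posed over size-free rules, while the rule proposed there depends on $\mathbf T$. We treat both readings.

**Definition 3 (Strong optimality).**

(a) A size-free rule is *feasible* if (AG) holds along every sequence of fixed designs with $T_{\min}\to\infty$. A feasible $\hat f$ is *strongly optimal* if $\hat f'\ge\hat f$ on $X\times\mathcal E$ for every feasible $\hat f'$.

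(b) Fix a sequence $\mathbf T^k$ with $T^k_{\min}\to\infty$. A size-aware rule $(\hat f_k)$ is *feasible* if (AG) holds along every sequence of fixed designs with these sizes. A feasible rule is *strongly optimal* if every feasible $(\hat f_k')$ satisfies

$$\liminf_{k\to\infty}\ \min_{\mathbf P\in\mathcal E_{\mathbf T^k}}\big(\hat f'_k(\mathbf x,\mathbf P)-\hat f_k(\mathbf x,\mathbf P)\big)\ge0\qquad\forall\mathbf x\in X.$$

For prediction-prescription pairs, the same definitions apply to the values $\hat v$.

The set $\mathcal E$ in (a) cannot be enlarged without a regularity assumption, because a rule is never evaluated outside $\mathcal E$. Table 1 compares our results with those of [1].

| | Ketkov and Shilov [1] | This paper |
|---|---|---|
| Data sets where optimality holds | equal probability vectors | all |
| Supports | finite, affinely related | any finite (size-aware), any compact (size-free) |
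| Lower bound | asymptotic | asymptotic and finite sample |
| Guarantee under adaptive sampling | not treated | yes, for the nested rule |
| Computing the prescription | one nominal problem | a convex mixed-integer program |

*Table 1. Comparison with [1].*

## 3. Solution techniques

Let $\mathcal B=\{(a,i):a\in\mathcal A,\ 1\le i<d_a\}$ and $m=|\mathcal B|$. For $b=(a,i)$ and vectors of marginals $\mathbf P,\mathbf Q$, put

$$T_b=T_a,\quad \xi_b(\mathbf c)=\mathbb 1\{c_a\le z_{a,i}\},\quad p_b=\mathbb P_a\{c_a\le z_{a,i}\},\quad q_b=\mathbb Q_a\{c_a\le z_{a,i}\}.$$

For $\theta\in\mathbb R_+^{\mathcal B}$ and $A\subseteq\mathcal A$, let $\theta^A$ be $\theta$ with the entries $(a,i)$, $a\notin A$, set to zero. Define

$$L(\theta,\mathbf Q)=\ln\int\exp\Big(\sum_b\theta_b\mathbb 1\{u\le q_b\}\Big)du,\qquad \Lambda_{\mathbf T}(\theta,\mathbf Q)=\sum_{t=1}^{T_{\max}}L(\theta^{A^\circ_t},\mathbf Q),$$

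$$I_{\mathbf T}(\mathbf P,\mathbf Q)=\sup_{\theta\ge0}\Big\{\sum_b\theta_bT_bp_b-\Lambda_{\mathbf T}(\theta,\mathbf Q)\Big\}.\tag{1}$$

The **nested rule** with budget $R\ge0$ is

$$\hat f_{\mathbf T,R}(\mathbf x,\mathbf P)=\max\{f(\mathbf x,\mathbf Q):I_{\mathbf T}(\mathbf P,\mathbf Q)\le R\}.\tag{2}$$

The maximum exists because $I_{\mathbf T}$ is lower semicontinuous and, by Jensen's inequality, $I_{\mathbf T}(\mathbf P,\mathbf P)=0$. We denote the margin of (2) by $M_R(\mathbf x,\mathbf P)\ge0$.

The **sorted rule** is the size-free rule

$$\hat f_S(\mathbf x,\mathbf P)=\bar{\mathbf z}^\top\mathbf x-\max_{\gamma\ge0}\big\{e^{-r}\,\mathrm{GM}(\gamma+\sigma)-\gamma\big\},\tag{3}$$

where $\sigma=\sum_ax_a\sigma_a$ and $\sigma_a(u)=\bar z_a-\mathbb P_a^{-1}(u)$.

Proposition 2 of [2] states that, for a function $\ell$ and a distribution $\mathbb J$ on a finite set,

$$\max\{\mathbb E_{\mathbb Q}\ell:D(\mathbb J\|\mathbb Q)\le r\}=\min_{\beta\ge\max\ell}\big\{\beta-e^{-r}\exp\mathbb E_{\mathbb J}\ln(\beta-\ell)\big\}.$$

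Taking $\mathbb J$ to be the comonotone coupling of $\mathbf P$ gives

$$\hat f_S(\mathbf x,\mathbf P)=\max\{f(\mathbf x,\mathbb Q):\mathbb Q\in\mathcal Q,\ D(\mathbb J\|\mathbb Q)\le r\}.\tag{4}$$

### 3.1 Properties of the nested prediction rule

#### 3.1.1 Dual reformulation

We use the following theorem of Lovász [13].

**Lemma 1.** *Let $\ell$ be a supermodular function on the subsets of a finite set, with $\ell(\varnothing)=0$. Then $\tilde\ell(\mathbf y)=\int_0^\infty\ell(\{e:y_e\ge u\})\,du$ is concave and positively homogeneous on $\mathbf y\ge0$. Consequently, $\sum_A\pi_A\ell(A)\le\tilde\ell(\sum_A\pi_A\mathbf 1_A)$ for all weights $\pi_A\ge0$.*

We apply it once to the dependence and once to the design.

**Proposition 1.** *Let $\theta\ge0$ and $\mathbb Q\in\mathcal Q$.*

*(i) We have $\ln\mathbb E_{\mathbb Q}e^{\theta^\top\xi(\mathbf c)}\le L(\theta,\mathbf Q)$, and $L(\theta,\cdot)$ is concave.*

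*(ii) If each $a$ belongs to exactly $T_a$ of the sets $A_1,\dots,A_H$, then $\sum_tL(\theta^{A_t},\mathbf Q)\le\Lambda_{\mathbf T}(\theta,\mathbf Q)$.*

*Proof.* (i) The function $\ell(B)=\exp(\sum_{b\in B}\theta_b)-1$ is supermodular, and $\tilde\ell((q_b)_b)=e^{L(\theta,\mathbf Q)}-1$. Apply Lemma 1 with $\pi$ the law of $\{b:\xi_b(\mathbf c)=1\}$. The lemma also shows that $e^L$, and hence $L$, is concave in $\mathbf Q$.

(ii) The derivative $\partial^2L/\partial\theta_b\partial\theta_{b'}$ is the covariance of $\mathbb 1\{u\le q_b\}$ and $\mathbb 1\{u\le q_{b'}\}$ under an exponentially tilted law of $u$. The two events are nested, so

$$\partial^2L/\partial\theta_b\partial\theta_{b'}\ge0\qquad\forall b,b'.\tag{5}$$

Thus $\ell(A)=L(\theta^A,\mathbf Q)$ is supermodular. Since $\tilde\ell(\mathbf T)=\Lambda_{\mathbf T}(\theta,\mathbf Q)$, Lemma 1 gives the claim. ∎

By (i), $I_{\mathbf T}(\mathbf P,\cdot)$ is convex. Hence (2) is a convex program in the $m$ variables $q_b$. Its constraint is evaluated by the concave maximization (1), also in $m$ variables. Mixing a maximizer in (2) with $\mathbf P$ gives

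$$M_{\lambda R}\ge\lambda M_R\qquad(0\le\lambda\le1).\tag{6}$$

The next result converts a feasible point of (2) into a joint distribution that explains the data.

**Proposition 2.** *Suppose that $I_{\mathbf T}(\mathbf P,\mathbf Q)\le R$. Then there are a comonotone $\mathbb Q^0\in\mathcal Q$ with at most $m+1$ atoms and distributions $\mathbb J_1,\dots,\mathbb J_{T_{\max}}\in\mathcal Q$, with $\mathbb J_t$ depending only on $A_t^\circ$, such that for all $a$*

$$\mathbb E_{\mathbb Q^0}c_a\ge\mathbb E_{\mathbb Q_a}c_a,\qquad\sum_tD(\mathbb J_t\|\mathbb Q^0)\le R,\qquad\sum_{t\le T_a}(\mathbb J_t)_a=T_a\mathbb P_a.\tag{7}$$

*Proof.* The points $q_b$ cut $(0,1]$ into finitely many intervals. Let $\mathcal D$ be the compact convex set of probability densities that are constant on each interval. The Gibbs variational formula reads

$$L(\theta,\mathbf Q)=\max_{g\in\mathcal D}\Big\{\sum_b\theta_b\int_0^{q_b}g-\int g\ln g\Big\}.$$

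Insert it into (1), with one density for each distinct set $A_t^\circ$. The resulting function is affine in $\theta$, and convex and continuous in the densities. Sion's minimax theorem gives

$$I_{\mathbf T}(\mathbf P,\mathbf Q)=\min\Big\{\sum_t\int g_t\ln g_t:\ \sum_{t\le T_b}\int_0^{q_b}g_t\ge T_bp_b\ \ \forall b\Big\}.$$

Take optimal densities. Let $q^0_b\in[0,q_b]$ be the smallest number with $\sum_{t\le T_b}\int_0^{q_b^0}g_t=T_bp_b$. For each $a$, the numbers $q^0_{(a,i)}$ are nondecreasing in $i$. They therefore define a marginal $\mathbb Q^0_a$, which is stochastically at least as large as $\mathbb Q_a$.

The map $u\mapsto((\mathbb Q_a^0)^{-1}(u))_a$ takes at most $m+1$ values. Let $\mathbb Q^0$ and $\mathbb J_t$ be the images of $du$ and $g_t\,du$ under this map. The last identity in (7) holds by the choice of $q^0_b$. The data processing inequality gives $D(\mathbb J_t\|\mathbb Q^0)\le\int g_t\ln g_t$. ∎

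**Proposition 3.** *If $R=rT_{\min}$, then $\hat f_{\mathbf T,R}\le\hat f_S$. Equality holds when all sample sizes are equal.*

*Proof.* With equal sizes $T$ we have $I_{\mathbf T}=TI_{\mathbf 1}$. Let $\mathbb J$ be the comonotone coupling of $\mathbf P$. If $D(\mathbb J\|\mathbb Q)\le r$, then Proposition 1(i) and the Gibbs formula give

$$\sum_b\theta_bp_b-L(\theta,\mathbf Q)\le\mathbb E_{\mathbb J}\theta^\top\xi-\ln\mathbb E_{\mathbb Q}e^{\theta^\top\xi}\le r.$$

So $I_{\mathbf 1}(\mathbf P,\mathbf Q)\le r$.

Conversely, suppose $I_{\mathbf 1}(\mathbf P,\mathbf Q)\le r$ and apply Proposition 2. The distribution $\mathbb J_1$ has marginals $\mathbf P$ and is supported on a chain, so $\mathbb J_1=\mathbb J$. Thus $\mathbb Q^0$ is feasible in (4), and $f(\mathbf x,\mathbb Q^0)\ge f(\mathbf x,\mathbf Q)$. This proves the equality.

For general sizes and $\vartheta\ge0$, put $\theta_b=\vartheta_bT_{\min}/T_b\le\vartheta_b$. Suppressing $\mathbf Q$ and using (5),

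$$\Lambda_{\mathbf T}(\theta)=\int\sum_t\sum_{b:T_b\ge t}\theta_b\,\partial_bL(s\theta^{A_t^\circ})\,ds\le\int\sum_bT_b\theta_b\,\partial_bL(s\vartheta)\,ds=T_{\min}L(\vartheta).$$

Hence $I_{\mathbf T}\ge T_{\min}I_{\mathbf 1}$, which gives the inequality. ∎

#### 3.1.2 Asymptotic and finite sample guarantees

**Theorem 1.** *Consider any adaptive design and any $\mathbb Q^*\in\mathcal Q$, and fix $\mathbf T$ and $R$. The probability that, after some epoch, the sample sizes equal $\mathbf T$ and $f(\mathbf x,\mathbb Q^*)>\hat f_{\mathbf T,R}(\mathbf x,\widehat{\mathbf Q})$ for some $\mathbf x\in X$ is at most*

$$e^{-R}\prod_a(T_a+1)^{d_a-1}.$$

*In particular, with $R=rT_{\min}$, the nested rule satisfies (AG) whenever $\ln T_{\max}=o(T_{\min})$.*

*Proof.* For $\theta\ge0$, Proposition 1(i) shows that

$$V_t=\exp\sum_{s\le t}\Big((\theta^{A_s})^\top\xi(\mathbf c^s)-L(\theta^{A_s},\mathbf Q^*)\Big)$$

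is a nonnegative supermartingale with $V_0=1$. Suppose that after epoch $t$ the sizes are $\mathbf T$ and $\widehat{\mathbf Q}=\mathbf P$. Applying Proposition 1(ii) to the realized design gives

$$\ln V_t\ge\sum_b\theta_bT_bp_b-\Lambda_{\mathbf T}(\theta,\mathbf Q^*).$$

Apply Ville's inequality, $\Pr\{\sup_tV_t\ge y\}\le1/y$, and optimize over $\theta$. The pair $(\mathbf T,\mathbf P)$ is therefore reached with probability at most $e^{-I_{\mathbf T}(\mathbf P,\mathbf Q^*)}$.

A disappointment at any $\mathbf x$ requires $I_{\mathbf T}(\mathbf P,\mathbf Q^*)>R$. It remains to sum over $\mathbf P$, using $|\mathcal E_{\mathbf T}|\le\prod_a(T_a+1)^{d_a-1}$. ∎

One can also sum over $\mathbf T$. With $R=\ln(1/\alpha)+\sum_a(d_a+1)\ln(T_a+1)$, the rule is valid for all decisions and all positive sample sizes simultaneously, with probability at least $1-\alpha$.

#### 3.1.3 Strong optimality

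Put $h=T_{\max}+1$ and $\kappa=n(n+7)\,m\ln h$. Rounding the distributions in Proposition 2 to integer counts gives the following bound.

**Proposition 4.** *For every $\mathbf x\in X$, $\mathbf P\in\mathcal E_{\mathbf T}$ and $R\ge0$, there is $\mathbb Q\in\mathcal Q$ such that*

$$f(\mathbf x,\mathbb Q)\ge f(\mathbf x,\mathbf P)+(1-1/h)M_R(\mathbf x,\mathbf P)$$

*and, under the nested design, $\Pr_{\mathbb Q}\{\widehat{\mathbf Q}=\mathbf P\}>e^{-R-\kappa}$.*

*Proof.* See Appendix A. ∎

We can now state the main result. It assumes no continuity of the competing rules.

**Theorem 2.** *(i) Let $R>\kappa$ and $\mathbf x\in X$. Suppose that, under the nested design, a rule $\hat f'$ has disappointment at most $e^{-R}$ at $\mathbf x$ for every $\mathbb Q^*\in\mathcal Q$. Then*

$$\hat f'(\mathbf x,\mathbf P)-f(\mathbf x,\mathbf P)\ge\Big(1-\frac1h\Big)\Big(1-\frac\kappa R\Big)M_R(\mathbf x,\mathbf P)\qquad\forall\mathbf P\in\mathcal E_{\mathbf T}.\tag{8}$$

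*Conversely, $\hat f_{\mathbf T,R+\kappa}$ has disappointment at most $e^{-R}$ under every design with sizes $\mathbf T$, and its margin is at most $(1+\kappa/R)M_R$.*

*(ii) Let $T^k_{\min}\to\infty$ and $T^k_{\max}\le CT^k_{\min}$ for a constant $C$. Then the nested rule with $R=rT^k_{\min}$ is strongly optimal among size-aware rules.*

*Proof.* (i) Apply Proposition 4 with budget $R-\kappa$. Under the resulting $\mathbb Q$, the data set $\mathbf P$ has probability greater than $e^{-R}$. Hence $\hat f'(\mathbf x,\mathbf P)\ge f(\mathbf x,\mathbb Q)$, and (8) follows from (6). The converse follows from Theorem 1, the inequality $h^m\le e^\kappa$, and (6).

(ii) Write $\hat f_k$ for the nested rule. It is feasible by Theorem 1. Suppose that, for some $\mathbf x$ and $\delta>0$, there are infinitely many $k$ and $\mathbf P^k\in\mathcal E_{\mathbf T^k}$ with

$$\hat f'_k(\mathbf x,\mathbf P^k)<\hat f_k(\mathbf x,\mathbf P^k)-\delta.\tag{9}$$

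We construct a single distribution at which $\hat f'$ violates (AG).

**Step 1.** Let $W=\max_{\mathbf y\in X}\sum_ay_a(\bar z_a-z_{a,1})$. Choose $\varepsilon\in(0,1)$ with $3\varepsilon W<\delta$. Proposition 4 with budget $(1-\varepsilon)rT^k_{\min}$ gives distributions $\mathbb Q^k$. By (6), for large $k$,

$$f(\mathbf x,\mathbb Q^k)\ge\hat f_k(\mathbf x,\mathbf P^k)-2\varepsilon W.$$

Pass to a subsequence along which $\mathbb Q^k\to\mathbb Q^\infty$.

**Step 2.** Choose $\eta\in(0,\varepsilon)$ with $-C\ln(1-\eta)<\varepsilon r$. Let $\mathbb Q^*=(1-\eta)\mathbb Q^\infty+\eta\,\mathbb U$, where $\mathbb U$ is uniform on $\prod_a\mathcal S_a$. For large $k$ we have $\mathbb Q^*\ge(1-\eta)\mathbb Q^k$ at every point. Therefore

$$f(\mathbf x,\mathbb Q^*)\ge f(\mathbf x,\mathbb Q^k)-\eta W>\hat f'_k(\mathbf x,\mathbf P^k).$$

Under the nested design, the disappointment of $\hat f_k'$ is thus at least

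$${\Pr}_{\mathbb Q^*}\{\widehat{\mathbf Q}=\mathbf P^k\}\ge(1-\eta)^{CT^k_{\min}}\,e^{-(1-\varepsilon)rT^k_{\min}-\kappa}.$$

Since $\kappa=o(T_{\min}^k)$, this violates (AG). ∎

Part (i) does not require bounded ratios of sample sizes. For fixed supports, it determines the best possible margin up to a factor $1+o(1)$ whenever $T_{\max}\to\infty$ and $R/\ln T_{\max}\to\infty$, uniformly in the decision and the data.

### 3.2 Properties of the prescription rule

The nested rule is continuous and convex in $\mathbf x$, so it has a minimizer over $X$.

**Theorem 3.** *(i) Let $R>\kappa$. Suppose that, under the nested design, a pair $(\hat f',\hat x')$ has prescription disappointment at most $e^{-R}$ for every $\mathbb Q^*$. Then, for each $\mathbf P\in\mathcal E_{\mathbf T}$, inequality (8) holds at $\mathbf x=\hat x'(\mathbf P)$.*

*(ii) Under the assumptions of Theorem 2(ii), the nested rule and its minimizer form a strongly optimal size-aware pair.*

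*Proof.* For (i), repeat the proof of (8) with $\mathbf x=\hat x'(\mathbf P)$, which is the prescribed decision on the event $\widehat{\mathbf Q}=\mathbf P$.

For (ii), the pair is feasible because Theorem 1 covers all decisions simultaneously. If $\hat v'_k(\mathbf P^k)<\hat v_k(\mathbf P^k)-\delta$, then (9) holds at $\mathbf x^k=\hat x'_k(\mathbf P^k)$. Steps 1 and 2 apply unchanged with $\mathbf x^k$ in place of $\mathbf x$. ∎

With equal sizes $T$, let $\mathbf c_{(j)}$ be the vector of the $j$-th smallest observations of the components. By Proposition 3, the optimal prescription solves

$$\min_{\mathbf x\in X,\ \beta\ge\bar{\mathbf z}^\top\mathbf x}\ \beta-e^{-r}\prod_{j=1}^T\big(\beta-\mathbf c_{(j)}^\top\mathbf x\big)^{1/T}.$$

This is a mixed-integer program with one geometric mean cone. It can be harder than the nominal problem.

**Example 1 (NP-hardness).** Let $k_1,\dots,k_N$ be positive integers with sum $K$. Take $T=2$ and $e^{-r}=1/2$. Consider a path of $N$ stages with two parallel arcs per stage. In stage $i$, one arc has observations $(k_i,15k_i)$, the other has $(9k_i,13k_i)$, and both have maximal cost $17k_i$.

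For any path, $\sigma$ takes the two values $4(3K+\delta)$ and $3K-\delta$, where $\delta=\sum_i\pm k_i$ records the choices. Their ratio lies in $[2,8]$, so the concave objective in (3) has negative slope at $\gamma=0$. Hence $\hat f_S=17K-\sqrt{9K^2-\delta^2}$. The optimal value equals $14K$ exactly when the integers can be split into two parts with equal sums. Computing it is therefore NP-hard. ∎

### 3.3 Dimension-free guarantees and continuous supports

In this section the sets $\mathcal S_a$ are arbitrary compact subsets of $\mathbb R$. Formula (3) still defines $\hat f_S$.

The rule is Lipschitz in $\mathbf x$. To see this, write it as a minimum over $\beta=\bar{\mathbf z}^\top\mathbf x+\gamma$. If $\mathbf c^\top\mathbf x$ changes by at most $\delta$ for all $\mathbf c$, replacing $\beta$ by $\beta+\delta$ shows that the minimum rises by at most $\delta$.

Under a general design, the observations cannot be regrouped into independent complete vectors, so the bound of [12] does not apply. The next lemma replaces independence. Let $\Phi(N_1,\dots,N_k)$ count the tuples of *distinct* positive integers $(j_1,\dots,j_k)$ with $j_i\le N_i$ for all $i$.

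**Lemma 2.** *Consider a fixed design in which all sample sizes equal $T$. Take components $a_1,\dots,a_k$, with repetitions allowed and $k\le T$, and Borel sets $B_1,\dots,B_k$. Let $N_i$ be the number of observations of $c_{a_i}$ in $B_i$, and let $\pi_i=\mathbb Q^*_{a_i}(B_i)$. Then*

$$\mathbb E\,\Phi(N_1,\dots,N_k)\le k!\binom Tk\prod_i\pi_i.$$

*Proof.* See Appendix A. ∎

**Theorem 4.** *For every fixed design and every $\mathbb Q^*\in\mathcal Q$, with $T=T_{\min}$,*

$$\Pr\{f(\mathbf x,\mathbb Q^*)>\hat f_S(\mathbf x,\widehat{\mathbf Q})\}\le(T+1)e^{-rT}\qquad\forall\mathbf x\ge0,\tag{10}$$

$$\Pr\{\exists\,\mathbf x\ge0:f(\mathbf x,\mathbb Q^*)>\hat f_S(\mathbf x,\widehat{\mathbf Q})\}\le e\,(nT+1)^n(T+1)e^{-rT}.\tag{11}$$

*Proof.* Put $\mu_a=\bar z_a-\mathbb E_{\mathbb Q^*}c_a$. Components with $\mu_a=0$ have $\sigma_a=0$ almost surely and can be discarded. We may then assume that $\mu=\sum_ax_a\mu_a>0$. By (3), a disappointment at $\mathbf x$ implies $Z_{\mathbf x}(\widehat{\mathbf Q})>e^{rT}$, where

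$$Z_{\mathbf x}(\mathbf P)=\sup_{\gamma>0}\Big(\frac{\mathrm{GM}(\gamma+\sigma)}{\gamma+\mu}\Big)^T.$$

We show that $\mathbb EZ_{\mathbf x}(\widehat{\mathbf Q})\le T+1$. Markov's inequality then gives (10). Write $y_a=x_a(\bar z_a-c_a)$.

**Step 1.** Among sums with given marginals, the comonotone sum is largest in convex order [14]. Hence $\int\ln(\gamma+\sigma)$ is the minimum of $\mathbb E_{\mathbb J}\ln(\gamma+\sum_ay_a)$ over couplings $\mathbb J$ of $\mathbf P$. Mixing couplings shows that this minimum is convex in $\mathbf P$. So $Z_{\mathbf x}$ is convex as well.

For each component, keep a uniformly random set of $T$ of its observations. Given the data, the new empirical marginals have mean $\widehat{\mathbf Q}$. Given the selected epochs, they come from a fixed design with all sizes $T$. By Jensen's inequality, it suffices to treat such designs.

**Step 2.** Let $s_j$ be the value of $\sigma$ on $((j-1)/T,j/T]$. Let $N_a(v)$ count the observations of component $a$ with $y_a>v$. Then

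$$s_j=\sum_a\int_0^\infty\mathbb 1\{j\le N_a(v)\}\,dv.$$

The $k$-th elementary symmetric polynomial $e_k$ of $s_1,\dots,s_T$ therefore satisfies

$$k!\,e_k=\sum_{a_1,\dots,a_k}\int_{\mathbb R_+^k}\Phi\big(N_{a_1}(v_1),\dots,N_{a_k}(v_k)\big)\,d\mathbf v.$$

Lemma 2 gives $\mathbb Ee_k\le\binom Tk\mu^k$. With $\lambda=\mu/(\gamma+\mu)$,

$$\prod_{j=1}^T\frac{\gamma+s_j}{\gamma+\mu}=\sum_{k=0}^T\lambda^k(1-\lambda)^{T-k}\frac{e_k}{\mu^k}\le\sum_{k=0}^T\frac{e_k}{\binom Tk\mu^k}.$$

The last sum does not depend on $\gamma$ and has expectation at most $T+1$.

**Step 3.** To prove (11), use homogeneity to normalize $\mu=1$. Round each $x_a\mu_a$ up to a multiple of $1/(nT)$. This gives one of at most $(nT+1)^n$ deterministic vectors $\mathbf x'\ge\mathbf x$, with $\sum_ax'_a\mu_a\le1+1/T$. Hence $Z_{\mathbf x'}\ge(1+1/T)^{-T}Z_{\mathbf x}\ge Z_{\mathbf x}/e$. Markov's inequality and a union bound complete the proof. ∎

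**Theorem 5.** *For arbitrary compact supports, $\hat f_S$ is strongly optimal among size-free rules. Together with its minimizer, it forms a strongly optimal size-free pair. If the competing rule is weakly upper semicontinuous in $\mathbf P$, both comparisons extend from $\mathcal E$ to all vectors of marginals.*

*Proof.* Feasibility follows from Theorem 4. Suppose that $\hat f'(\mathbf x,\mathbf P)<\hat f_S(\mathbf x,\mathbf P)$ for some $\mathbf P\in\mathcal E$. The comonotone coupling $\mathbb J$ of $\mathbf P$ has finitely many atoms, say $N$, with rational masses.

Apply (4) on the finite set $\prod_a(\operatorname{supp}\mathbb P_a\cup\{\bar z_a\})$, and let $\mathbb Q$ be a maximizer. For small $\varepsilon>0$, the distribution $\mathbb Q^*=(1-\varepsilon)\mathbb Q+\varepsilon\mathbb J$ satisfies

$$f(\mathbf x,\mathbb Q^*)>\hat f'(\mathbf x,\mathbf P),\qquad D(\mathbb J\|\mathbb Q^*)\le(1-\varepsilon)r.$$

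Take complete samples of sizes $T$ for which $T\mathbb J$ is integral. By the method of types [16], $\Pr\{\widehat{\mathbf Q}=\mathbf P\}\ge(T+1)^{-N}e^{-(1-\varepsilon)rT}$. So $\hat f'$ is infeasible. For pairs, use the same argument with $\mathbf x=\hat x'(\mathbf P)$.

For general $\mathbf P$, let $\mathbb P^k_a$ be the law of $\mathbb P_a^{-1}(\lceil kU\rceil/k)$. Then $\mathbf P^k\in\mathcal E$ and $\mathbf P^k\to\mathbf P$ weakly. Raising the quantiles lowers $\sigma$, so $\hat f_S(\mathbf x,\mathbf P^k)\ge\hat f_S(\mathbf x,\mathbf P)$. Upper semicontinuity gives

$$\hat f'(\mathbf x,\mathbf P)\ge\limsup_k\hat f'(\mathbf x,\mathbf P^k)\ge\hat f_S(\mathbf x,\mathbf P).$$

The same argument applies to $\hat v'$, which is an infimum of upper semicontinuous functions. ∎

## 4. Comparison with the component-wise rule

We return to finite supports. For radii $r_a>0$, the component-wise rule is

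$$\hat f_C(\mathbf x,\mathbf P)=\sum_ax_a\max\{\mathbb E_{\mathbb Q_a}c_a:D(\mathbb P_a\|\mathbb Q_a)\le r_a\}.$$

The radii in [1] equal $rT_{\min}/T_a$ plus a positive correction that tends to zero. We drop the correction, which can only favor $\hat f_C$. With equal sample sizes, all radii then equal $r$.

**Example 2.** Let $\mathcal S_1=\mathcal S_2=\{1,2\}$, $\mathbf x=(1,1)$ and $r_1=r_2=r=\ln(5/4)$. Suppose that all observations of $c_1$, and half of those of $c_2$, equal $1$. The worst-case probabilities of the value $1$ are $4/5$ and $1/5$, so $\hat f_C=3$. In (3) the maximum is attained at $\gamma=0$, so $\hat f_S=4-\frac45\sqrt2<2.87$. Since $\hat f_S$ is feasible, the rule of [1] is not strongly optimal, even for identical supports. ∎

### 4.1 When the component-wise rule is optimal

Call $a$ *active* if $x_a>0$ and $\mathbb P_a$ is not concentrated at $\bar z_a$. For active $a$, let $\gamma_a$ maximize the concave function $e^{-r}\mathrm{GM}(\gamma+\sigma_a)-\gamma$ over $\gamma\ge0$. If $\sigma_a$ vanishes on an interval, this function has infinite slope at zero. Hence $\gamma_a+\sigma_a>0$, and we can define

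$$\phi_a=\frac{\gamma_a+\sigma_a}{\mathrm{GM}(\gamma_a+\sigma_a)}.$$

**Proposition 5.** *(i) If all radii equal $r$, then $\hat f_S\le\hat f_C$. Equality holds at $(\mathbf x,\mathbf P)$ if and only if $\phi_a$ is the same function for all active $a$.*

*(ii) If $r_a=R/T_a$ with $R>0$, then $\hat f_{\mathbf T,R}\le\hat f_C$. The inequality is strict whenever two active components have different sample sizes.*

*Proof.* (i) Sums run over the active components; the case with none is trivial. Put $\gamma=\sum x_a\gamma_a$ and $w_a=x_a\mathrm{GM}(\gamma_a+\sigma_a)>0$. The univariate case of (4) gives

$$\bar{\mathbf z}^\top\mathbf x-\hat f_C=e^{-r}\sum w_a-\gamma.$$

By strict concavity of the logarithm, $\mathrm{GM}(\gamma+\sigma)=\mathrm{GM}(\sum w_a\phi_a)\ge\sum w_a$, with equality exactly when the $\phi_a$ coincide. This proves the inequality and the necessity of the condition.

Suppose that all $\phi_a$ equal $\phi$. The univariate objectives at $\gamma_a$ and the objective of (3) at $\gamma$ then have the same derivative, $e^{-r}\int1/\phi-1$. Either this derivative is zero, or it is negative and all $\gamma_a$ vanish. In both cases $\gamma$ is optimal in (3), so $\hat f_S=\hat f_C$.

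(ii) Apply Proposition 2 to a maximizer in (2). Convexity and data processing give

$$T_aD(\mathbb P_a\|\mathbb Q^0_a)\le\sum_{t\le T_a}D((\mathbb J_t)_a\|\mathbb Q_a^0)\le\sum_tD(\mathbb J_t\|\mathbb Q^0)\le R.\tag{12}$$

Thus $\hat f_{\mathbf T,R}\le f(\mathbf x,\mathbb Q^0)\le\hat f_C$.

If equality holds, then $\mathbb Q_a^0$ maximizes the mean over its ball for every active $a$. It lies on the boundary of the ball, since otherwise some mass could be moved to $\bar z_a$. So all inequalities in (12) are tight for active components.

Let $a,a'$ be active with $T_a<T_{a'}$, and take $t=T_{a'}$. Tightness for $a$ gives $\mathbb J_t=\mathbb Q^0$. Tightness for $a'$ and strict convexity give $(\mathbb J_t)_{a'}=\mathbb P_{a'}$. Hence $R=T_{a'}D(\mathbb P_{a'}\|\mathbb Q^0_{a'})=0$, a contradiction. ∎

For $\mathbf x>0$ and marginals with full support, the condition in (i) says that the supports are increasing affine images of one another and the probability vectors agree. In this case the hypotheses of [1, Theorem 2] are necessary as well as sufficient. The gap in (ii) persists asymptotically, because both rules are unchanged when $(\mathbf T,R)$ is replaced by $(k\mathbf T,kR)$.

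### 4.2 The exact worst-case loss

For $u\in[0,1]$, let $G(u)$ be the smallest $q$ with $D(\mathrm{Ber}(u)\|\mathrm{Ber}(q))\le r$. The function $G$ is continuous, nondecreasing and convex, and it is smooth on $(0,1)$. It satisfies $G(0)=0$ and $G(1)=e^{-r}$.

**Theorem 6.** *For each $r>0$, the equation*

$$-\int\ln\big(1-\lambda+\lambda G'(u)\big)\,du=r\tag{13}$$

*has a unique solution $\lambda\in(0,1)$. Put $\rho(r)=1/\lambda$. If all radii equal $r$, then for all $n$, all finite supports, all $\mathbf x\ge0$ and all $\mathbf P$,*

$$\hat f_C(\mathbf x,\mathbf P)-f(\mathbf x,\mathbf P)\le\rho(r)\big(\hat f_S(\mathbf x,\mathbf P)-f(\mathbf x,\mathbf P)\big).\tag{14}$$

*No smaller constant has this property. Moreover, $\rho(r)\sim\sqrt{\frac12\ln(1/r)}$ as $r\to0$.*

*Proof.* The solvability of (13) and the asymptotic formula are proved in Appendix A. Let $g=1-\lambda+\lambda G'$, so that $\mathrm{GM}(g)=e^{-r}$ and $\int g\le1$.

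**Step 1.** If $D(\mathbb P_a\|\mathbb Q_a)\le r$, data processing gives $q_{(a,i)}\ge G(p_{(a,i)})$. Therefore

$$\bar z_a-\mathbb E_{\mathbb Q_a}c_a=\sum_{i<d_a}(z_{a,i+1}-z_{a,i})\,q_{(a,i)}\ge\int\sigma_aG'.$$

Hence $\bar{\mathbf z}^\top\mathbf x-\hat f_C\ge\int\sigma G'$, with equality if all supports have two points. The inequality of arithmetic and geometric means gives

$$e^{-r}\mathrm{GM}(\gamma+\sigma)=\mathrm{GM}\big(g\cdot(\gamma+\sigma)\big)\le\gamma+\int g\sigma.$$

Since $\int\sigma=\bar{\mathbf z}^\top\mathbf x-f(\mathbf x,\mathbf P)$, we obtain

$$\bar{\mathbf z}^\top\mathbf x-\hat f_S\le\int g\sigma\le(1-\lambda)\big(\bar{\mathbf z}^\top\mathbf x-f(\mathbf x,\mathbf P)\big)+\lambda\big(\bar{\mathbf z}^\top\mathbf x-\hat f_C\big).$$

This rearranges to (14).

**Step 2.** The function $\sigma^*=1/g$ is positive, bounded and nonincreasing. Extend it to $0$ by its limit. Take $\mathcal S_a=\{1,2\}$ and $\mathbb P_a\{1\}=a/n$. Choose $\mathbf x\ge0$ so that $\sigma=\sum_ax_a\mathbb 1\{u\le a/n\}$ equals $\sigma^*((a-1)/n)$ on $((a-1)/n,a/n]$. Then $\sigma\ge\sigma^*$, and $\sigma\to\sigma^*$ boundedly as $n\to\infty$.

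The margin of $\hat f_C$ tends to $\int\sigma^*(1-G')$. Taking $\gamma=0$ in (3) shows that the margin of $\hat f_S$ is at most $\int\sigma-1$. This bound tends to

$$\int\sigma^*(1-g)=\lambda\int\sigma^*(1-G').$$

The limit is positive because $\int\sigma^*\ge\mathrm{GM}(\sigma^*)=e^r$. So the constant in (14) cannot be lowered. ∎

## 5. Conclusion

Strongly optimal prediction and prescription rules exist for incomplete data. They arise from the model with comonotone costs and nested observation times. The component-wise rule of [1] is not strongly optimal, which answers the question posed there. It remains useful because it needs only one nominal problem, and Theorem 6 bounds its loss against size-free rules independently of the dimension.

Our optimality statements concern rules that see the empirical marginals and, at most, the sample sizes. Knowing that the samples are independent, or knowing which observations were made together, can permit smaller predictions. We have not treated size-aware rules on continuous supports. We also do not know whether the factor $T+1$ in (10) can be removed for every design.

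## Appendix A. Supplementary material

**The proof of Proposition 4.** Apply Proposition 2 to a maximizer in (2), and set

$$\mathbb Q=(1-1/h)\,\mathbb Q^0+(1/h)\,\mathbb P_1\otimes\dots\otimes\mathbb P_n.$$

The bound on $f(\mathbf x,\mathbb Q)$ follows from (7). We now construct an event on which $\widehat{\mathbf Q}=\mathbf P$.

Group the epochs into at most $n$ blocks on which $A_t^\circ$ is constant. Consider a block of $N$ epochs with $\mathbb J_t=\mathbb J$. Put $k_{\mathbf c}=\lfloor N\mathbb J(\mathbf c)\rfloor$ and $k=\sum_{\mathbf c}k_{\mathbf c}$. Since $\mathbb J\ll\mathbb Q^0$, it has at most $m+1$ atoms, and so $N-k\le m$. Call the first $k$ epochs of the block *regular* and the others *spare*. We require each vector $\mathbf c$ to occur exactly $k_{\mathbf c}$ times in the regular epochs.

By (7), the regular epochs of all blocks together reveal a value $z$ of component $a$ at most $T_a\mathbb P_a\{z\}$ times. The deficits are integers, and their sum over $z$ equals the number of spare epochs that reveal $a$. We can therefore prescribe the revealed entries in the spare epochs, using values in $\operatorname{supp}\mathbb P_a$, so that $\widehat{\mathbf Q}=\mathbf P$. Under $\mathbb Q$, each spare epoch shows its prescribed entries with probability at least $h^{-(n+1)}$.

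Under $\mathbb Q^0$, the method of types shows that the regular epochs of a block meet their requirement with probability at least $h^{-m}e^{-E}$, where

$$E=\sum_{\mathbf c}k_{\mathbf c}\ln\frac{k_{\mathbf c}}{k\,\mathbb Q^0(\mathbf c)}\le k\ln\frac Nk+ND(\mathbb J\|\mathbb Q^0)+\sum_{\mathbf c}\varphi_{\mathbf c}\ln\frac{\mathbb Q^0(\mathbf c)}{\mathbb J(\mathbf c)}.$$

Here $\varphi_{\mathbf c}=N\mathbb J(\mathbf c)-k_{\mathbf c}$, and terms with a zero coefficient are zero. The first term on the right is at most $N-k\le m$. Since $\mathbb J(\mathbf c)\ge\varphi_{\mathbf c}/N$, the log-sum inequality bounds the last term by $(N-k)\ln\frac N{N-k}\le m\ln h$.

Replacing $\mathbb Q^0$ by $\mathbb Q$ in all regular epochs multiplies the probability by at least $(1-1/h)^{h-1}>e^{-1}$. By independence of the epochs and (7),

$$\ln{\Pr}_{\mathbb Q}\{\widehat{\mathbf Q}=\mathbf P\}>-R-1-nm-nm(n+3)\ln h\ge-R-\kappa.$$

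The last step uses $\ln h>1/2$. ∎

**The proof of Lemma 2.** The function $\Phi$ is a sum of indicators of upper orthants, so it is supermodular on $\mathbb Z_+^k$. Put $S_t=\{i:a_i\in A_t\}$. Each $i$ belongs to exactly $T$ of these sets. The vector $\mathbf N=(N_1,\dots,N_k)$ is a sum of independent zero-one vectors, the $t$-th of which is supported on $S_t$. We modify its law twice without decreasing $\mathbb E\Phi(\mathbf N)$.

**Step 1.** Condition on all epochs except $t$, and let $\mathbf N'$ be their contribution. Apply Lemma 1 to $B\mapsto\Phi(\mathbf N'+\mathbf 1_B)-\Phi(\mathbf N')$, $B\subseteq S_t$. It allows us to replace the contribution of epoch $t$ by $(\mathbb 1\{U_t\le\pi_i\})_{i\in S_t}$, with a fresh uniform variable $U_t$. Do this for every epoch.

**Step 2.** Suppose that $S=S_t$ and $S'=S_{t'}$ are incomparable. Replace them by $S\cup S'$ and $S\cap S'$. To compare expectations, condition on the other epochs and on the unordered pair $\{U_t,U_{t'}\}$. This pair determines two indicator vectors $\alpha\le\omega$ in $\{0,1\}^k$.

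Before the replacement, the two epochs contribute

$$\alpha\mathbf 1_S+\omega\mathbf 1_{S'}\quad\text{or}\quad\omega\mathbf 1_S+\alpha\mathbf 1_{S'},$$

each with probability $1/2$, where products are coordinate-wise. Afterwards they contribute

$$\omega\mathbf 1_{S\cup S'}+\alpha\mathbf 1_{S\cap S'}\quad\text{or}\quad\alpha\mathbf 1_{S\cup S'}+\omega\mathbf 1_{S\cap S'}.$$

These are the coordinate-wise maximum and minimum of the first two vectors. By supermodularity, $\mathbb E\Phi$ does not decrease.

Each replacement increases $\sum_t|S_t|^2$, so the process ends with a chain of sets. Every $i$ still belongs to exactly $T$ of them. The nonempty sets are therefore $T$ copies of $\{1,\dots,k\}$.

**Step 3.** After relabeling the epochs, $N_i$ is the size of $\{t\le T:U_t\le\pi_i\}$. These sets are nested, so one permutation of $\{1,\dots,T\}$ maps them all to initial segments. Hence $\Phi(\mathbf N)$ counts the tuples of distinct epochs $(t_1,\dots,t_k)$ with $U_{t_i}\le\pi_i$ for all $i$. Its expectation is $k!\binom Tk\prod_i\pi_i$. ∎

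**The remainder of the proof of Theorem 6.** Let $\Psi(\lambda)$ be the left side of (13). It is finite and convex on $[0,1)$, with $\Psi(0)=0$ and $\Psi'(0)=1-e^{-r}>0$. So it is strictly increasing.

The inequality $r\le u\ln(u/G(u))$ gives $G(u)\le ue^{-r/u}$. By convexity, $G'(u)\le G(2u)/u\le2e^{-r/(2u)}$ for $u\le1/2$. Thus $-\int\ln G'=\infty$, and Fatou's lemma gives $\Psi(\lambda)\to\infty$ as $\lambda\to1$. Hence (13) has a unique solution.

For the asymptotics, write $v=u(1-u)$, $\Delta=u-G(u)$ and $\eta=G'-1$. All implied constants below are absolute. The defining equation of $G$ and its derivative are

$$r=\int_G^u\frac{u-t}{t(1-t)}\,dt,\qquad G'=\frac1\Delta\int_G^u\frac{G(1-G)}{t(1-t)}\,dt.\tag{15}$$

On $[G,u]$ we have $|t(1-t)-v|\le\Delta$. The first identity therefore gives $r\ge\Delta^2/(2(v+\Delta))$, and so $\Delta\le2r+\sqrt{2rv}$.

On $K=\{u:v\ge100r\}$, this implies $\Delta/v\le2\sqrt{r/v}\le1/5$. Expanding (15) yields

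$$\Delta^2=2rv\big(1+O(\sqrt{r/v})\big),\qquad\eta=-\frac{(1-2u)\Delta}{2v}+O(\Delta^2/v^2).$$

Thus $\eta$ is uniformly bounded on $K$, and $\eta^2=(1-4v)r/(2v)+O((r/v)^{3/2})$ there. Integrating gives

$$\int_K\eta^2=r\ln(1/r)+O(r).$$

The complement of $K$ consists of two intervals of length $O(r)$. Near $0$, (15) gives $0\le G'\le1$. Near $1$, put $y=(1-G)/(1-u)$. Then (15) gives $G'\le y\ln y/(y-1)\le1+\ln y$, and $1-G=O(r)$. Hence the integral of $\eta^2$ over the complement is $O(r)$.

With $\psi(y)=y-\ln(1+y)\ge0$, equation (13) reads

$$r=\lambda(1-e^{-r})+\int\psi(\lambda\eta).$$

Since $\eta$ is bounded on $K$, we have $\psi(\lambda\eta)\ge c\lambda^2\eta^2$ there for an absolute $c>0$. This forces $\lambda\to0$ as $r\to0$. It follows that $\psi(\lambda\eta)=(\frac12+o(1))\lambda^2\eta^2$ uniformly on $K$. Elsewhere $\psi(\lambda\eta)\le\lambda^2\eta^2$, because $\lambda\eta\ge-1/2$. Dividing the equation by $r$ gives

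$$1=o(1)+\big(\tfrac12+o(1)\big)\lambda^2\ln(1/r),$$

which is the claimed formula for $\rho(r)=1/\lambda$. ∎
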